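\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A Chord Inequality for Nesterov's Accelerated Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dissipativity theorem of Hu and Lessard for Nesterov's accelerated method, including the explicit certificate for the rate $1-\sqrt{m/L}$. The certificate comes from one convex parabola on $[0,1]$. Its value at $0$ is nonpositive, its value at $1$ is at most the current energy, and its value at $1-\sqrt{m/L}$ is at least the next energy. The rate follows because the parabola lies below its chord. There is no auxiliary sequence to track and no remainder term to compute. The hypotheses, the Lyapunov function, and the constants are those of the original theorem, and the same parabola handles proximal steps.
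\end{abstract}

\section{Introduction}

On an $L$-smooth and $m$-strongly convex function, Nesterov's method reduces the optimality gap at the rate $(1-\sqrt{m/L})^k$ \citep{nesterov}. \citet{hu} explained this through energy dissipation. Their main result (Theorem~4 in their paper) says that, for any step size and momentum, every positive semidefinite solution of a $3\times3$ linear matrix inequality (LMI) yields a Lyapunov function. They then exhibit a solution for the standard tuning, which recovers the Lyapunov function of \citet{wilson}. Their approach builds on \citet{lessard}, and solutions for other tunings were found by \citet{sanz}.

Even when the Lyapunov function is known, it takes some work to check that it decreases. Existing proofs mostly take one of two routes. The first adds weighted inequalities for $f$, expands the quadratic terms, and checks the sign of what is left. This can be done with matrices \citep{hu} or with inner products \citep{bansal,daspremont}, and \citet{liu} gives a concise version. The second route compares the new iterate with a point on the segment between the current iterate and the minimizer \citep{tseng}. For convex functions this is very short; see also the account in \citet[\S4.5]{gasnikov}. For strongly convex functions it leaves an inequality between squared norms. That inequality is proved separately, by an algebraic identity \citep{chambolle,beck} or, for related methods, by convexity of the squared norm \citep{ghadimi,lin}.

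The second route is the closest to ours, and we take from it both the comparison point and the use of convexity of the squared norm. Our observation is that, with the standard tuning, the function values and the squared norms are averaged with the same weights. They can therefore be placed in a single convex function of one real variable, and the whole verification consists of evaluating that function at three points. We have not seen this argument elsewhere.

We prove the theorem of Hu and Lessard for all parameters and all feasible matrices, together with its certificate, starting from the definitions. The general implication uses the same three inequalities as their proof, in a shorter form. The new step is the proof of the certificate, which is where acceleration is established. Section~\ref{sec:compare} lists the computations that it removes.

\section{Preliminaries}

\subsection{Notation}

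We write $\norm{\cdot}$ for the Euclidean norm, $I_p$ for the identity on $\R^p$, and $\otimes$ for the Kronecker product. Symmetric matrices are compared in the semidefinite order, so $M\le0$ if and only if $M\otimes I_p\le0$. Throughout, $f:\R^p\to\R$ is $L$-smooth and $m$-strongly convex, with $L>0$ and $0\le m\le L$. This means that $\nabla f$ is $L$-Lipschitz and that
\[
f(u)\ge f(y)+\nabla f(y)^\tp(u-y)+\tfrac m2\norm{u-y}^2\qquad\text{for all }u,y.
\]
We assume that $f$ has a minimizer $x_\star$, which is automatic when $m>0$. The methods below commute with translations and ignore additive constants, so we normalize
\[
x_\star=0,\qquad f(x_\star)=0.
\]
To undo this, replace each $x_k$ by $x_k-x_\star$ in the quadratic terms, and $f(x_k)$ by $f(x_k)-f(x_\star)$.

\subsection{Classical Quadratic Models}

Given a point $y_k$ and any vector $w_k$, define the model of curvature $c$ by
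\begin{equation}\label{eq:model}
q_c(u):=f(y_k)+w_k^\tp(u-y_k)+\tfrac c2\norm{u-y_k}^2 .
\end{equation}
We study one step at a time and omit the index $k$ from $q_c$. Two standard facts are needed. First,
\begin{equation}\label{eq:sandwich}
q_0\le q_m\le f\le q_L\qquad\text{if }w_k=\nabla f(y_k).
\end{equation}
The middle inequality is strong convexity. For the last one, put $d=u-y_k$ and note that
$f(u)-q_0(u)=\int_0^1(\nabla f(y_k+sd)-\nabla f(y_k))^\tp d\,\mathrm{d}s\le\frac L2\norm d^2$. Second, for every $w_k$ and $u$,
\begin{equation}\label{eq:vertex}
q_L(u)=q_L(x_{k+1})+\tfrac L2\norm{x_{k+1}-u}^2\qquad\text{if }x_{k+1}=y_k-\tfrac1Lw_k,
\end{equation}
because $q_L$ has Hessian $LI_p$ and its gradient vanishes at $x_{k+1}$.

\section{A Chord Inequality for Accelerated Linear Rates}

\subsection{The Chord Inequality for Nesterov's Method}

Let $m>0$. Starting from any $x_{-1},x_0\in\R^p$, consider the system
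\begin{equation}\label{eq:nag}
y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\alpha w_k .
\end{equation}
Nesterov's method is this system with input $w_k=\nabla f(y_k)$. Its standard tuning is
\begin{equation}\label{eq:tuning}
\alpha=\frac1L,\qquad\beta=\frac{1-\theta}{1+\theta},\qquad\text{where }\theta:=\sqrt{m/L}.
\end{equation}
Write $r:=1-\theta\in[0,1)$ for the target rate. With this tuning, the first equation of \eqref{eq:nag} reads
\begin{equation}\label{eq:momentum}
(1+\theta)y_k=2x_k-rx_{k-1}.
\end{equation}

\begin{lem}\label{lem:chord}
Consider one step of \eqref{eq:nag} with the tuning \eqref{eq:tuning}. For all $x_k,x_{k-1},w_k\in\R^p$,
\begin{equation}\label{eq:chord}
q_L(x_{k+1})+\tfrac L2\norm{x_{k+1}-rx_k}^2\le r\Bigl(q_0(x_k)+\tfrac L2\norm{x_k-rx_{k-1}}^2\Bigr)+(1-r)\,q_m(0).
\end{equation}
\end{lem}

\begin{proof}
Since $q_0$ is affine, the function
\begin{equation}\label{eq:psi}
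\psi(t):=q_0(tx_k)+\tfrac L2\norm{(\theta+t)y_k-tx_k}^2
\end{equation}
is convex in $t\in\R$. Its values at $0$, $1$, and $r$ are
\begin{align*}
\psi(0)&=q_m(0)&&\text{since }L\theta^2=m,\\
\psi(1)&=q_0(x_k)+\tfrac L2\norm{x_k-rx_{k-1}}^2&&\text{by \eqref{eq:momentum}},\\
\psi(r)&=q_L(rx_k)=q_L(x_{k+1})+\tfrac L2\norm{x_{k+1}-rx_k}^2&&\text{by $\theta+r=1$ and \eqref{eq:vertex}}.
\end{align*}
Thus \eqref{eq:chord} is the inequality $\psi(r)\le r\psi(1)+(1-r)\psi(0)$.
\end{proof}

This already proves the accelerated rate. Take $w_k=\nabla f(y_k)$ and define the energy $\cV_k:=f(x_k)+\frac L2\norm{x_k-rx_{k-1}}^2$. By \eqref{eq:sandwich} and $f(0)=0$,
\[
\cV_{k+1}\;\le\;\psi(r)\;\le\;r\psi(1)+(1-r)\psi(0)\;\le\;r\,\cV_k .
\]
Each property of $f$ is used once: smoothness at $t=r$, convexity at $t=1$, and strong convexity at $t=0$.

We now turn to the full theorem, in which the parameters and the quadratic part of the energy are arbitrary. Let $\xi_k:=\bmat{x_k^\tp&x_{k-1}^\tp}^\tp$, $c_1:=\bmat{\beta&-\beta}$, and $c_2:=\bmat{1+\beta&-\beta}$. In block form, the matrices of \citet{hu} are
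\begin{equation}\label{eq:matrices}
\tilde A:=\bmat{1+\beta&-\beta\\1&0},\quad
\tilde B:=\bmat{-\alpha\\0},\quad
\tilde X_i:=\frac12\bmat{m\,c_i^\tp c_i&-c_i^\tp\\-c_i&\alpha(2-L\alpha)}\quad(i=1,2).
\end{equation}

\begin{thm}[Hu and Lessard]\label{thm:main}
Let $f$ be $L$-smooth and $m$-strongly convex, where $m>0$.
\begin{enumerate}
\item[(i)] Let $\alpha,\beta\in\R$ and $0\le\rho<1$. Suppose the $2\times2$ matrix $\tilde P\ge0$ satisfies
\begin{equation}\label{eq:lmi}
\bmat{\tilde A^\tp\tilde P\tilde A-\rho^2\tilde P&\tilde A^\tp\tilde P\tilde B\\ \tilde B^\tp\tilde P\tilde A&\tilde B^\tp\tilde P\tilde B}\le\rho^2\tilde X_1+(1-\rho^2)\tilde X_2 .
\end{equation}
Put $V(\xi):=\xi^\tp(\tilde P\otimes I_p)\xi$ and $\cV_k:=f(x_k)+V(\xi_k)$. Then every trajectory of Nesterov's method satisfies $\cV_{k+1}\le\rho^2\cV_k$ and $f(x_k)\le\rho^{2k}\cV_0$ for all $k\ge0$.
\item[(ii)] With the tuning \eqref{eq:tuning}, the LMI \eqref{eq:lmi} holds for
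\[
\rho^2=r=1-\sqrt{m/L},\qquad\tilde P=\frac L2\bmat{1\\-r}\bmat{1&-r}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $x_k,x_{k-1},w_k$ be arbitrary, and define $y_k,x_{k+1}$ by \eqref{eq:nag}. By \eqref{eq:model},
\begin{equation}\label{eq:supply}
q_m(u)-q_L(x_{k+1})=\tfrac m2\norm{y_k-u}^2-w_k^\tp(y_k-u)+\tfrac\alpha2(2-L\alpha)\norm{w_k}^2 .
\end{equation}
We have $y_k-x_k=(c_1\otimes I_p)\xi_k$ and $y_k=(c_2\otimes I_p)\xi_k$. So \eqref{eq:supply} is the quadratic form in $(\xi_k,w_k)$ of $\tilde X_1\otimes I_p$ when $u=x_k$, and of $\tilde X_2\otimes I_p$ when $u=0$. The corresponding form of the left side of \eqref{eq:lmi} is $V(\xi_{k+1})-\rho^2V(\xi_k)$. Hence \eqref{eq:lmi} holds if and only if, for all $x_k,x_{k-1},w_k$,
\begin{equation}\label{eq:meaning}
q_L(x_{k+1})+V(\xi_{k+1})\le\rho^2\bigl(q_m(x_k)+V(\xi_k)\bigr)+(1-\rho^2)\,q_m(0).
\end{equation}

(i) Take $w_k=\nabla f(y_k)$. By \eqref{eq:sandwich}, the left side of \eqref{eq:meaning} is at least $\cV_{k+1}$ and the right side is at most $\rho^2\cV_k$. Since $V\ge0$, we get $f(x_k)\le\cV_k\le\rho^{2k}\cV_0$.

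(ii) Here $V(\xi_k)=\frac L2\norm{x_k-rx_{k-1}}^2$, so \eqref{eq:meaning} follows from \eqref{eq:chord} and $q_0\le q_m$.
\end{proof}

The matrix in (ii) is the one given by Hu and Lessard. When $x_{-1}=x_0$, we obtain in the original coordinates
\[
f(x_k)-f(x_\star)\le\Bigl(1-\sqrt{m/L}\Bigr)^k\Bigl(f(x_0)-f(x_\star)+\tfrac m2\norm{x_0-x_\star}^2\Bigr).
\]

\begin{rem}
The proof also determines the tuning. Let $m<L$, and regard $\beta$ and $r\in(0,1)$ as unknown. We needed an affine path that takes the values $\theta y_k$, $y_k-rx_k$, and $x_k-rx_{k-1}$ at $t=0$, $r$, and $1$. Such a path exists exactly when
\[
\bigl(1-(1-r)\theta\bigr)y_k=2rx_k-r^2x_{k-1}.
\]
If this holds for all states, then taking $x_k=x_{k-1}\ne0$ gives $(1-r)^2=(1-r)\theta$, so $r=1-\theta$. The coefficient of $x_{k-1}$ then gives $\beta=r^2/(1-\theta^2)=(1-\theta)/(1+\theta)$.
\end{rem}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

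The proofs below all use the bounds \eqref{eq:sandwich} and the momentum relation \eqref{eq:momentum} in some form. They differ in what else must be checked.

\citet{hu} prove (i) from a general dissipation theorem and a separate lemma on supply rates. They prove (ii) by substituting into \eqref{eq:lmi}. This is a $3\times3$ matrix identity in $\sqrt{L/m}$, whose verification they leave to the reader. In our proof, the single reformulation \eqref{eq:meaning} serves for both parts, and no entry of the LMI is computed.

\citet[Theorem~8]{liu} proves the decrease of the same energy directly. He introduces an auxiliary sequence, derives its recursion, and expands the square of a three-term sum. He then applies a three-point identity, splits an inner product, and checks that the gradient terms cancel. In Lemma~\ref{lem:chord}, the vector $w_k$ stays inside the models, and \eqref{eq:vertex} is the only quadratic identity used.

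The argument of \citet{chambolle} and \citet[Theorem~10.42]{beck} uses \eqref{eq:vertex} at $u=rx_k$, as we do. It then passes from the model to $f(rx_k)$ and invokes the form of strong convexity along a segment. In our notation, it remains to prove
\[
\tfrac{L-m}2\norm{y_k-rx_k}^2-\tfrac m2r\theta\norm{x_k}^2\le\tfrac{rL}2\norm{x_k-rx_{k-1}}^2 .
\]
Lemma~\ref{lem:chord} needs neither the segment inequality nor this estimate. The convexity of $\psi$, which is visible from its formula, replaces both.

\citet{thomsen} measure a proof by its numbers of hypothesis inequalities and residual squares. By that count our proof of the rate ties with Liu's, at three inequalities and one square per step. What we save is the algebra that joins them. In particular, the square never has to be found, because it is the gap between a parabola and its chord.

\begin{rem}
The exact residual can be read off as a check. The leading coefficient of $\psi$ is $\frac L2\norm{y_k-x_k}^2$, and the gap to the chord at $t=r$ is $r\theta$ times this number. Replacing $q_0(x_k)$ by $q_m(x_k)$ adds $\frac{rm}2\norm{y_k-x_k}^2$. Since $y_k-x_k=\beta(x_k-x_{k-1})$, the slack in \eqref{eq:meaning} is
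\[
\frac{L\theta(1-\theta)^3}{2(1+\theta)}\norm{x_k-x_{k-1}}^2=\frac{m(\sqrt\kappa-1)^3}{2(\kappa+\sqrt\kappa)}\norm{x_k-x_{k-1}}^2,\qquad\kappa:=L/m.
\]
This agrees with the matrix displayed by Hu and Lessard.
\end{rem}

\subsection{The Chord Inequality for Proximal Methods}

Adding a convex term to $\psi$ keeps it convex. This gives the known proximal version of the rate \citep[Theorem~10.42]{beck} with no further computation. Let $h:\R^p\to\R\cup\{+\infty\}$ be closed, proper, and convex, and put $F:=f+h$. In this subsection we normalize $F$ instead of $f$, so that $F$ has minimizer $0$ and $F(0)=0$.

\begin{prop}
Let $m>0$ and $h(x_0)<\infty$. Define $y_k$ by \eqref{eq:momentum}, set $w_k=\nabla f(y_k)$, and let $x_{k+1}$ minimize $q_L+h$. Then $\cV_k:=F(x_k)+\frac L2\norm{x_k-rx_{k-1}}^2$ satisfies $\cV_{k+1}\le r\cV_k$ for all $k\ge0$.
\end{prop}

\begin{proof}
The function $\phi(t):=\psi(t)+h(tx_k)$ is finite and convex on $[0,1]$. As before, \eqref{eq:sandwich} gives $\phi(0)\le F(0)=0$ and $\phi(1)\le\cV_k$. Since $q_L+h$ is $L$-strongly convex with minimizer $x_{k+1}$,
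\[
\phi(r)=(q_L+h)(rx_k)\ge(q_L+h)(x_{k+1})+\tfrac L2\norm{x_{k+1}-rx_k}^2\ge\cV_{k+1}.
\]
The claim follows from $\phi(r)\le r\phi(1)+(1-r)\phi(0)$.
\end{proof}

\section{A Chord Identity for Sublinear Rates}

Hu and Lessard also apply a time-varying LMI to Nesterov's method when $m=0$ (their Lemma~8 and Theorem~9). We include this companion result for completeness. Here only the affine function $q_0$ has to be averaged, so the chord inequality becomes an identity. The proof of part (ii) below is the classical comparison-point argument \citep{tseng}, and we claim no novelty for it.

Consider \eqref{eq:nag} with $\alpha=1/L$ and momentum $\beta_k$ at step $k$. Let $\tilde A_k,\tilde B,\tilde M_k,\tilde N_k$ be the matrices $\tilde A,\tilde B,\tilde X_1,\tilde X_2$ of \eqref{eq:matrices} for $m=0$, $\alpha=1/L$, and $\beta=\beta_k$.

\begin{thm}
Let $f$ be $L$-smooth and convex.
\begin{enumerate}
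\item[(i)] Suppose $\tilde P_k\ge0$ and $0\le\mu_k\le\mu_{k+1}$ satisfy, for all $k\ge0$,
\begin{equation}\label{eq:lmik}
\bmat{\tilde A_k^\tp\tilde P_{k+1}\tilde A_k-\tilde P_k&\tilde A_k^\tp\tilde P_{k+1}\tilde B\\ \tilde B^\tp\tilde P_{k+1}\tilde A_k&\tilde B^\tp\tilde P_{k+1}\tilde B}\le\mu_k\tilde M_k+(\mu_{k+1}-\mu_k)\tilde N_k .
\end{equation}
Put $V_k:=\xi_k^\tp(\tilde P_k\otimes I_p)\xi_k$. Then $\mu_kf(x_k)+V_k$ is nonincreasing along Nesterov's method, and so $\mu_kf(x_k)\le\mu_0f(x_0)+V_0$.
\item[(ii)] Let $\zeta_{-1}=0$, and let $\zeta_k$ be the positive root of $\zeta_k^2-\zeta_k=\zeta_{k-1}^2$. Then \eqref{eq:lmik} holds with equality for
\[
\beta_k=\frac{\zeta_{k-1}-1}{\zeta_k},\qquad\mu_k=\zeta_{k-1}^2,\qquad\tilde P_k=\frac L2\bmat{\zeta_{k-1}\\1-\zeta_{k-1}}\bmat{\zeta_{k-1}&1-\zeta_{k-1}}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, \eqref{eq:supply} shows that \eqref{eq:lmik} holds if and only if, for all $x_k,x_{k-1},w_k$,
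\begin{equation}\label{eq:meaningk}
\mu_{k+1}q_L(x_{k+1})+V_{k+1}\le\mu_kq_0(x_k)+(\mu_{k+1}-\mu_k)q_0(0)+V_k .
\end{equation}
Part (i) now follows from \eqref{eq:sandwich}. For (ii), put $r_k:=1-1/\zeta_k=\mu_k/\mu_{k+1}$ and $u:=r_kx_k$. Then
\[
\zeta_k(x_{k+1}-u)=\zeta_kx_{k+1}+(1-\zeta_k)x_k,\qquad\zeta_k(y_k-u)=\zeta_{k-1}x_k+(1-\zeta_{k-1})x_{k-1}.
\]
Hence $V_{k+1}=\mu_{k+1}\frac L2\norm{x_{k+1}-u}^2$ and $V_k=\mu_{k+1}\frac L2\norm{y_k-u}^2$. Both sides of \eqref{eq:meaningk} therefore equal $\mu_{k+1}q_L(u)$, the left side by \eqref{eq:vertex} and the right side because $q_0$ is affine.
\end{proof}

Since $\zeta_0=1$ and $\zeta_k\ge\zeta_{k-1}+\frac12$, we have $\mu_k\ge(k+1)^2/4$ for $k\ge1$. With $x_{-1}=x_0$, this gives $f(x_k)-f(x_\star)\le2L\norm{x_0-x_\star}^2/(k+1)^2$ for $k\ge1$.

\section{Conclusion and Future Work}

The LMI of Hu and Lessard is the Lyapunov inequality with $f$ replaced by its upper and lower quadratic models. For the standard tuning, it follows from the fact that the parabola \eqref{eq:psi} lies below its chord. The rate and the momentum are the values that place three vectors on one affine path, at times $0$, $r$, and $1$.

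Faster methods, such as the triple momentum method, are analyzed with interpolation inequalities that are stronger than \eqref{eq:sandwich}; see \citet{daspremont}. We do not know whether their certificates can also be read from a single convex function of one variable.

\end{document}
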